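# One Repeated Input Forces Exponential Width for SGD to Stay Near Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for over-parameterized ReLU networks keep the weights close to their random initialization. Zou and Gu (2019) do this at polynomial width by bounding the length of the trajectory, for all time for gradient descent (GD) and over a finite horizon for stochastic gradient descent (SGD). We determine how far the guarantee for SGD can be extended. We construct $n$ well-separated inputs whose tangent kernel has condition number at most $3$, and list one of them twice with slightly different labels. GD then trains a two-layer network to a global minimum at polynomial width. SGD, however small its fixed step size, almost surely leaves a ball of constant radius around the initialization unless the width is $2^{\Omega(n)}$. Width $2^{O(n)}$ is enough to prevent this. Without the repetition, polynomial width gives convergence for every order that keeps visiting every example, although the trajectory can be exponentially long. Random inputs also amplify a label conflict, by a factor $2^{\Omega(\sqrt n)}$, at every fixed depth.

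## 1 Introduction

Wide ReLU networks trained from random initialization can fit arbitrary labels. A line of work explains this by showing that the weights stay in a small ball on which the network is almost linear (Li and Liang, 2018; Du et al., 2019; Allen-Zhu et al., 2019; Oymak and Soltanolkotabi, 2019). Zou and Gu (2019) sharpened the argument with a better gradient lower bound and a better bound on the trajectory length. Later work reduced the two-layer width further (Song and Yang, 2019; Munteanu et al., 2022). The width bounds in these papers, including the lower bounds of Munteanu et al., are polynomial in the sample size and the conditioning of the data.

The results of Zou and Gu leave a gap between the two algorithms. Their trajectory bound for GD (Lemma 4.2) holds for all time. Its counterpart for SGD (Lemma A.3) holds for most minibatch sequences, up to a horizon $T$ with width $m=\Omega(Tn)$. GD is also insensitive to a repeated input, since it sees only the average of that input's labels. Can a better analysis give SGD the same guarantees at some polynomial width?

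We answer this question for two-layer networks. The answer is yes if no input is repeated, and no if even one is. Our contributions are as follows.

- With one repeated input, exponential width is necessary for SGD to stay near the initialization. This holds for uniform sampling, every minibatch size and every small fixed step size, even if the two labels differ by only $2^{-\Omega(n)}$. Exponential width is also sufficient.
- With no repeated input, polynomial width keeps SGD near the initialization for all time and for every order of the examples. A trajectory-length argument cannot prove this, because the length can be exponential in $n$.
- For random inputs and any fixed depth, some order amplifies a single label conflict by $2^{\Omega(\sqrt n)}$ in sufficiently wide networks.

**Table 1.** Width that keeps a two-layer network near its initialization. Here $\phi$ is the separation, $\mu$ the bias coordinate and $B$ the minibatch size. The last two rows concern the data of Theorem 3.3.

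| | Repeated input? | Minibatches | Horizon | Width |
|---|---|---|---|---|
| Zou and Gu (2019) | no | uniform | $T=O(m/n)$ | $\tilde O(n^{11}/(B\phi^5))$ |
| **This paper** | no | arbitrary | infinite | $\mathrm{poly}(n/(\mu\phi))$ |
| **This paper** | one | full batch | infinite | $\mathrm{poly}(n)$ |
| **This paper** | one | uniform or arbitrary | infinite | $2^{\Theta(n)}$ |

The closest earlier results concern linear models, where SGD is a sequence of relaxed projections. Under arbitrary orders, such sequences converge on consistent finite-dimensional systems (Amemiya and Ando, 1965), have finite length (Güntürk and Thao, 2019), and stay bounded on inconsistent systems (Aharoni et al., 1984; Meshulam, 1996; Bauschke and Tung, 2025). We borrow from this literature the device of inducting on the number of constraints involved in a time interval. Its results do not apply to a finite network, whose kernel changes along a path that may be exponentially long.

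Shumailov et al. (2021) showed experimentally that data order can disrupt training. Blanc et al. (2020) showed that label noise makes SGD drift along the set of minimizers. This might suggest that SGD eventually escapes at every width, which our upper bound rules out for the networks considered here. We know of no earlier exponential separation between the widths that GD and SGD need to stay near the initialization.

**Notation.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $e_i$ is the $i$-th basis vector. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 2 Problem setup and algorithms

Except in Theorem 3.9, we use the model of Zou and Gu with one hidden layer and one output:
$$f_W(x)=\sum_{j=1}^m v_j\,\sigma(\langle w_j,x\rangle),\qquad \sigma(t)=\max\{t,0\},\quad \sigma'(t)=\mathbf 1\{t>0\}.$$
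The initial weights $w_j^{(0)}\sim N(0,2I/m)$ and $v_j\sim N(0,1)$ are independent, and only $W$ is trained. Let $\mathcal B(\tau)=\{W:\|W-W^{(0)}\|_2\le\tau\}$.

There are $n\ge2$ distinct inputs $x_1,\dots,x_n\in\mathbb R^d$. The training set is a finite list of examples $(x_i,y)$ with $|y|\le1$, in which every input occurs. The loss $\mathcal L(W)$ is the average of $\frac12(f_W(x_i)-y)^2$ over this list.

A step subtracts $\eta>0$ times the average gradient over a minibatch, which is a multiset of $B$ examples. An *order* is any sequence of minibatches, and it may depend on the initialization. GD uses the whole list at every step. *Uniform SGD* draws examples independently and uniformly with replacement. A minibatch of $B$ copies of one example gives a *single-example step*.

It is convenient to rescale. Put
$$u_j=\sqrt{m/2}\,w_j,\qquad a_j=\sqrt{2/m}\,v_j,\qquad h=\eta m/2,$$
and let $f^{(t)}\in\mathbb R^n$ be the vector of outputs at time $t$. The update becomes
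$$u_j^{(t+1)}=u_j^{(t)}+a_j\sum_{i=1}^n\delta_i^{(t)}\sigma'(\langle u_j^{(t)},x_i\rangle)\,x_i,\qquad 
\delta^{(t)}=-\frac hB\sum_{(x_i,y)\in\text{batch}}(f_i^{(t)}-y)\,e_i. \tag{2.1}$$
We write $z^{(t)}=\sum_{s<t}\delta^{(s)}$ for the accumulated coefficients. Let $y_i$ be the average label of $x_i$, and let $r_i=f_i-y_i$ be its residual. The limiting tangent kernel is
$$H_{ik}=\psi(\langle x_i,x_k\rangle),\qquad \psi(t)=t\,(1-\arccos(t)/\pi),\qquad \lambda=\lambda_{\min}(H).$$

## 3 Main theory

We split the data assumptions of Zou and Gu into two parts.

**Assumption 3.1.** Every input satisfies $\|x_i\|_2=1$ and $(x_i)_d=\mu>0$. Distinct inputs are at distance at least $\phi\in(0,1]$.

**Assumption 3.2.** Every input occurs in exactly one example.

### 3.1 Training with one repeated input

**Theorem 3.3.** There are absolute constants $c,C,\tau_0>0$ and an integer $D$ with the following property. For every multiple $n\ge C$ of $D$, there are inputs satisfying Assumption 3.1 with
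$$\phi=1,\qquad \mu=(2n)^{-1/2},\qquad \tfrac12I\preceq H\preceq\tfrac32I,$$
for which the following holds. List $x_1$ twice, with labels $y_1\pm\zeta$ where $\zeta>0$, and list every other input once with any label. Suppose that $\eta\le c/m$ and
$$C\log n\le m\le\zeta^2\,2^{cn}.$$
Then, with probability at least $1-e^{-cm}$ over the initialization:

(a) From every point of $\mathcal B(\tau_0)$, some sequence of at most $(m/\zeta)^C/h$ single-example steps leaves $\mathcal B(\tau_0)$.

(b) For every $B$, uniform SGD is almost surely outside $\mathcal B(\tau_0)$ at infinitely many times.

**Remark 3.4.** The radius $\tau_0$ is a constant, whereas the analysis of Zou and Gu needs an inverse polynomial radius. The exit time in (b) may be extremely large. The theorem therefore rules out guarantees that hold for all time or for every order, but it leaves room for high-probability guarantees over a polynomial horizon. The value of $\mu$ is chosen so that most pairs of inputs can be orthogonal.

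### 3.2 Matching upper bounds

**Theorem 3.5.** Suppose that Assumption 3.1 holds, $h\le1/5$, and $m\ge(n/(\mu\phi))^C$. With probability $1-O(1/n)$ over the initialization, the following hold simultaneously for all orders.

(a) Under Assumption 3.2, all iterates lie in $\mathcal B(m^{-1/3})$. If every example is used infinitely often, then $\mathcal L(W^{(t)})\to0$. For uniform SGD and every $t$,
$$\mathbb E\,\mathcal L(W^{(t)})\le\frac{6n}{\lambda}\Big(1-\frac{h\lambda}{2n}\Big)^t\mathcal L(W^{(0)}).$$

(b) Without Assumption 3.2, all iterates lie in $\mathcal B(m^{-1/3})$ provided that $m\ge(n/(\mu\phi))^C(1+16/\lambda)^{4n}$.

The expectation in (a) is over all minibatch sequences, with no failure event removed. The exponent $C$ is large, and we have not optimized it.

For the data of Theorem 3.3 with $\zeta\ge2^{-cn/4}$, the two theorems place the required width at $2^{\Theta(n)}$. Part (a) shows that the repeated input is essential to the lower bound. Below the threshold, the two algorithms also differ in their training loss.

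**Corollary 3.6.** In the setting of Theorem 3.3, suppose also that $m\ge n^C$. With probability $1-O(1/n)$ over the initialization, GD stays in $\mathcal B(m^{-1/3})$ and its loss converges to the global minimum $\zeta^2/(n+1)$, while uniform SGD almost surely satisfies $\sup_t\mathcal L(W^{(t)})\ge m^{1/5}$.

### 3.3 Trajectory length and extension to deep networks

**Theorem 3.7.** List each input of Theorem 3.3 once, with any label. If $m\ge n^C$ and $\eta\le c/m$, then with probability $1-O(1/n)$ there is a finite order for which
$$\sum_t\|W^{(t+1)}-W^{(t)}\|_2\ge2^{cn}\sqrt{\mathcal L(W^{(0)})/m}.$$

**Remark 3.8.** Zou and Gu bound the same sum for GD by $O\big(\sqrt{n^2\mathcal L(W^{(0)})/(m\phi)}\big)$. By Theorem 3.7, a proof of Theorem 3.5(a) that bounded distance by trajectory length would need exponential width.

The last result concerns their network with $L$ hidden layers, all trained and initialized with $N(0,2/m)$ entries, and a fixed $N(0,I)$ output vector.

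**Theorem 3.9.** Fix $L\ge1$ and $\mu\in(0,1)$, and let constants depend on them. Let $x_i=(\sqrt{1-\mu^2}\,\bar x_i,\mu)$, where the $\bar x_i$ are independent uniform unit vectors in $\mathbb R^{4n}$. With probability $1-O(1/n)$ over the inputs, the following holds. Assign labels as in Theorem 3.3 and fix $h\le1/L$. Then, with probability tending to one as $m\to\infty$, some finite order reaches loss at least $\zeta^2\,2^{c\sqrt n}$.

## 4 Proof sketch of the main theory

This section describes the two main ideas and proves Theorem 3.3 from three lemmas. Appendix A proves the other results, and Appendix B proves all the lemmas.

### 4.1 Overview of the technical contributions

**An amplifier made of training examples.** Ordinarily a step can only move an output toward its label. Two conflicting labels allow movement in either direction. We pass this freedom along a chain of blocks of inputs, with a larger range in each block. The design resembles a switched-capacitor voltage multiplier, whose gain can be exponential in its size (Makowski and Maksimović, 1995).

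Let $D$ be a large power of two, let $\beta=16/D$, and let $Y$ be a Hadamard matrix of order $D/2$. Define
$$K=\beta\,Y\otimes\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad\kappa=\beta\sqrt{2D}.$$
Direct computation gives
$$|K_{pq}|=\beta,\qquad\|K\|_2=\kappa,\qquad\|KK^\top\|_{\infty\to\infty}=\kappa^2,\qquad K^2=0, \tag{4.1}$$
and $K^\top$ has the same properties. The absolute row sums of $K$ equal $16$, which gives amplification. The small spectral norm gives good conditioning. The identity $K^2=0$ stops errors from travelling along the chain.

Split $[n]$ into $N=n/D$ *levels* of size $D$. Write $(l,p)$ for index $p$ of level $l$, so that $x_1$ has index $(1,1)$. Let $H$ be symmetric and block tridiagonal, with identity blocks on the diagonal and $K$ in each position $(l+1,l)$.

To realize $H$ as a kernel, note that $\psi(0)=0$ and $\psi'(0)=1/2$. The local inverse of $\psi$ therefore satisfies $\psi^{-1}(\pm\beta)=\pm2\beta+O(\beta^2)$. Put $G_{ii}=1$ and $G_{ik}=\psi^{-1}(H_{ik})$ for $i\ne k$. Then
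$$\|H-I\|_2\le2\kappa,\qquad\|G-I\|_2\le4\kappa+O(\beta^2D).$$
Fix $D$ so large that $\kappa\le1/20$ and $\|G-I\|_2\le1/2$. Then $G-\mathbf 1\mathbf 1^\top/(2n)\succeq0$, so $G$ is the Gram matrix of unit vectors in $\mathbb R^{n+1}$ with last coordinate $(2n)^{-1/2}$. These are our inputs. Their pairwise distances are at least $1$, and two distinct inputs are orthogonal unless they lie in adjacent levels.

**Lemma 4.1.** For every $\epsilon\in(0,1)$ there are $\tau_0\in(0,1)$ and $c,C>0$ such that, for $m\ge C\log n$, the following hold with probability at least $1-e^{-cm}$. On $\mathcal B(\tau_0)$ we have $\|r\|_\infty\le4\sqrt m$. Moreover, if a single-example step on $x_i$ with coefficient $\delta$ starts and ends in $\mathcal B(\tau_0)$, then
$$|\Delta r_k-H_{ki}\delta|\le\epsilon\,|\langle x_i,x_k\rangle|\,|\delta|\qquad\text{for all }k.$$

In particular, a step has no effect at all on the output at an orthogonal input.

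**Bounding displacement without trajectory length.** A neuron whose activations stay fixed depends only on $z^{(t)}$, whatever path led there. The next lemma shows that two changing activations cost only a polynomial factor, however often they change. For an interval $I$ of times, let $\omega(I)$ be the Euclidean diameter of $\{z^{(t)}:t\in I\}$.

**Lemma 4.2.** Under Assumption 3.1, any matrix formed from at most three distinct inputs has least singular value at least $\gamma=\mu\phi^2/11$. If the activation of neuron $j$ is nonconstant on $I$ for at most $s\le2$ inputs, then
$$\operatorname{diam}\{u_j^{(t)}:t\in I\}\le(7/\gamma)^s\sqrt n\,|a_j|\,\omega(I).$$

At a large enough polynomial width, no neuron starts near three activation boundaries. The upper bounds then reduce to bounding $z^{(t)}$.

### 4.2 Proof of Theorem 3.3

Choose $\epsilon$ sufficiently small in terms of $D$, take $\tau_0$ from Lemma 4.1, and assume $h\le\epsilon/16$. In the estimates for moves and relaxations below, constants in $O(\cdot)$ depend only on $D$. We describe a sequence of single-example steps and stop as soon as an iterate leaves $\mathcal B(\tau_0)$. Until then Lemma 4.1 applies.

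Write $r_{[l]},z_{[l]}\in\mathbb R^D$ for the blocks at level $l$. For a stretch of steps, let $V_l$ be the sum of $|\delta|$ over its steps at level $l$. Summing Lemma 4.1 gives
$$\big\|\Delta r_{[l]}-\Delta z_{[l]}-K\Delta z_{[l-1]}-K^\top\Delta z_{[l+1]}\big\|_\infty\le\epsilon\,(V_{l-1}+V_l+V_{l+1}), \tag{4.2}$$
where nonexistent levels contribute zero.

The first two steps below also apply to a training set with no repetition, for which we put $\zeta=0$.

**Step (i) Relaxing the lower levels.** Fix a tolerance $\theta>0$ with $\theta\ge4h\zeta$. Say that the network is *at rest below $l$* if $\|r_{[j]}\|_2\le6\sqrt D\,\theta$ for all $j<l$.

**Lemma 4.3.** Suppose that $\|r_{[j]}\|_2\le R$ for all $j<l$. There is a sequence of steps at levels below $l$, called a *relaxation*, that ends at rest below $l$. It has $V_j\le6\sqrt D\,R$ for every $j$, changes $r_{[l]}$ by at most $2R/3$ in Euclidean norm, and takes $O(l\log^2(2+R/\theta)/h)$ steps.

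**Step (ii) Moves and their net effect.** Fix positive amplitudes $A_l$ such that $\theta\le\epsilon A_1$ and $A_j\le DA_l$ whenever $j\le l$. For small $\epsilon$, this gives $6\sqrt D\,\theta\le A_l/10$ for all $l$.

A *drive* on $(l,p)$ with sign $s\in\{\pm1\}$ is a run of steps on that input whose coefficients all have sign $s$ and have total magnitude in $[A_l,1.1A_l]$. A drive is available whenever the input has a label $y$ with
$$s\,(y-f_{l,p})\in[2A_l,6A_l]. \tag{4.3}$$
To see this, repeat that example until the total magnitude reaches $A_l$. Before each step, $s(y-f_{l,p})$ lies in $[A_l/2,6A_l]$ by Lemma 4.1. Hence each coefficient has sign $s$ and magnitude between $hA_l/2$ and $6hA_l\le A_l/10$.

An *$l$-move* on $(l,p)$ with sign $s$ starts at rest below $l$ and consists of:

1. one drive on $(l,p)$ with sign $s$;
2. if $l>1$, a succession of $(l-1)$-moves on distinct inputs, placed either immediately before or immediately after the drive;
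3. a final relaxation of the levels below $l$.

A move can contain exponentially many steps. Nevertheless, its net effect at levels $l$ and $l+1$ is predictable.

**Lemma 4.4.** Any succession of $l$-moves on distinct inputs satisfies
$$\|\Delta r_{[l]}-\Delta z_{[l]}\|_\infty\le A_l/10,\qquad\|\Delta r_{[l+1]}-K\Delta z_{[l]}\|_\infty\le\beta A_l/10.$$

**Step (iii) Amplifying the conflict.** Put $J_1=\{1\}$ and $J_l=[D]$ for $l\ge2$, and choose
$$A_1=\zeta/4,\qquad A_{l+1}=\beta|J_l|A_l/4,\qquad\theta=\epsilon A_1.$$
Thus $A_l=4^{l-2}\zeta/D$ for $l\ge2$, and the conditions of Steps (i) and (ii) hold.

We claim that if the network is at rest below $l$, $p\in J_l$ and $|r_{l,p}|\le A_l$, then there is an $l$-move on $(l,p)$ with either prescribed sign $s$.

For $l=1$, the label $y_1+s\zeta$ satisfies (4.3).

For $l\ge2$, go through the indices $q\in J_{l-1}$ and perform an $(l-1)$-move on $(l-1,q)$ with sign $-s\operatorname{sign}(K_{pq})$. The induction hypothesis applies each time. Indeed, $|r_{l-1,q}|$ was initially at most $A_{l-1}/10$, and by Lemma 4.4 the earlier moves changed it by at most $A_{l-1}/10$.

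Since $\beta|J_{l-1}|A_{l-1}=4A_l$, Lemma 4.4 shows that these moves increase $-s\,r_{l,p}$ by an amount in $[3.6A_l,4.8A_l]$. Therefore
$$-s\,r_{l,p}\in[2.6A_l,\,5.8A_l]. \tag{4.4}$$
Now (4.3) holds. A drive and a relaxation complete the move, which proves the claim.

Let $l\ge2$ be least with $A_l>2\sqrt m$. The assumed bound on $m$ gives $l\le N$, and also $l=O(\log(m/\zeta))$. From any point of $\mathcal B(\tau_0)$, relax levels $1,\dots,l$ and begin an $l$-move. If no iterate left the ball, (4.4) would contradict $\|r\|_\infty\le4\sqrt m$.

The construction contains at most $D^l$ moves. Each drive and each relaxation takes $\mathrm{polylog}(m/\zeta)/h$ steps. The total is therefore at most $T_0=(m/\zeta)^C/h$, which proves (a).

Whenever uniform SGD is in the ball, it follows the corresponding escape sequence with conditional probability at least $(n+1)^{-BT_0}$. The conditional Borel–Cantelli lemma, applied to successive blocks of $\lceil T_0\rceil$ steps, proves (b). ∎

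## 5 Conclusions and future work

For two-layer networks on separated data, the SGD guarantee of Zou and Gu extends to all time and all orders at polynomial width, but trajectory length cannot establish the extension. With one repeated input, the width needed to stay near the initialization becomes $2^{\Theta(n)}$, while GD is unaffected.

Several questions remain open. We show that SGD escapes and that its loss becomes large, but we do not describe its behavior afterwards. For deep networks, and for a bias coordinate independent of $n$, we prove amplification at large width but no width threshold. We also do not know whether Theorem 3.5(a) holds with two or more hidden layers.

## Appendix A. Proof of the main theory

### A.1 Proof of Theorem 3.5

Oymak and Soltanolkotabi (2019, Appendix I) show that unit vectors with $\|x_i\pm x_k\|_2\ge\alpha$ for all $i\ne k$ satisfy $\lambda_{\min}(H/2)\ge\alpha/(100n^2)$. Since $\|x_i+x_k\|_2\ge2\mu$, we have $\lambda\ge\mu\phi/(50n^2)$. By taking $C$ large, we may therefore bound any fixed polynomial in $n$, $1/\lambda$, $1/\gamma$ and $\log m$ by $m^{0.001}$.

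Let $U$ be the matrix with rows $u_j$, and define the initial kernel
$$H^0_{ik}=\langle x_i,x_k\rangle\sum_ja_j^2\,\sigma'(\langle u_j^{(0)},x_i\rangle)\,\sigma'(\langle u_j^{(0)},x_k\rangle).$$

**Lemma A.1.** Under the hypotheses of Theorem 3.5, with probability $1-O(1/n)$ we have $\|a\|_2^2\le3$, $\|f^{(0)}\|_\infty\le n$ and $H^0\succeq(\lambda/2)I$, and the following holds for every order. Let $T\le\infty$ be the first time at which $\|z^{(t)}\|_2>m^{1/8}$. For all finite $t\le t'\le T$:

(a) $W^{(t)}\in\mathcal B(m^{-1/3})$.

(b) $\|f^{(t')}-f^{(t)}-H^0(z^{(t')}-z^{(t)})\|_2\le m^{-1/4}\omega([t,t'])\le1$.

(c) $\big|\frac12\|U^{(t)}\|_F^2-\frac12\|U^{(0)}\|_F^2-\langle f^{(0)},z^{(t)}\rangle-\frac12z^{(t)\top}H^0z^{(t)}\big|\le1$.

**Confinement in part (a).** Define the energy
$$\mathcal E_t=\tfrac12\|U^{(t)}\|_F^2-\sum_iy_iz_i^{(t)},$$
and let $q_t$ be the average squared residual over the minibatch at time $t$. Then $\langle\delta^{(t)},r^{(t)}\rangle=-hq_t$ and $\|\delta^{(t)}\|_1^2\le h^2q_t$.

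We use the homogeneity identity $t\sigma'(t)=\sigma(t)$, which also underlies the conservation laws of Du et al. (2018). Together with (2.1), it gives
$$\mathcal E_{t+1}-\mathcal E_t=\langle\delta^{(t)},r^{(t)}\rangle+\tfrac12\|U^{(t+1)}-U^{(t)}\|_F^2\le-hq_t+\tfrac32h^2q_t\le-\tfrac h2q_t.$$
Summing and applying Lemma A.1(c), we obtain for $t\le T$
$$\langle r^{(0)},z^{(t)}\rangle+\frac\lambda4\|z^{(t)}\|_2^2+\frac h2\sum_{s<t}q_s\le1.$$
Hence $\|z^{(t)}\|_2\le4\|r^{(0)}\|_2/\lambda+2/\sqrt\lambda<m^{1/8}$. It follows that $T=\infty$ and $\sum_tq_t<\infty$.

**Convergence in part (a).** Fix $\alpha>0$. After some time, every example has $|r_i|\le\alpha$ whenever it is used, and so $\|\delta^{(t)}\|_2\le\alpha$. We claim that a later finite interval $I$ whose steps use at most $s$ inputs has $\omega(I)\le C_s\alpha$, where $C_s$ depends only on $s,n,\lambda$. We may take $C_0=0$.

Suppose the steps of $I$ use a set $S$ of $s\ge1$ inputs. For $t\in I$, take a minimal subinterval $I'\ni t$ whose steps use all of $S$. Deleting an endpoint other than $t$ leaves an interval that uses fewer inputs. Thus $\omega(I')\le(C_{s-1}+1)\alpha$. By Lemma A.1(b) and $\|H^0\|_2\le3n$,
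$$|r_i^{(t)}|\le C'\alpha\quad\text{for all }i\in S,\ t\in I,\qquad C'=1+(3n+1)(C_{s-1}+1).$$
Differences of $z$ within $I$ are supported on $S$. Applying Lemma A.1(b) on these coordinates gives
$$(\lambda/2)\,\omega(I)\le2\sqrt n\,C'\alpha+m^{-1/4}\omega(I),$$
which proves the claim.

Since $\alpha$ was arbitrary, $z^{(t)}$ is Cauchy. So is $r^{(t)}$, by Lemma A.1(b). If every example is used infinitely often, the limit of $r^{(t)}$ is zero.

**The rate in part (a).** Let $\Phi=r^\top(H^0)^{-1}r$. Lemma A.1(b), applied to one step, gives
$$\Phi_{t+1}\le\Phi_t+2\langle r^{(t)},\delta^{(t)}\rangle+4\|\delta^{(t)}\|_1^2+m^{-1/5}\|r^{(t)}\|_2\|\delta^{(t)}\|_1.$$
Under uniform sampling, the conditional mean of $q_t$ is $\|r^{(t)}\|_2^2/n$. Also $\|\delta^{(t)}\|_1\le h\|r^{(t)}\|_2$. Since $2-4h-nm^{-1/5}\ge1$,
$$\mathbb E[\Phi_{t+1}\mid W^{(t)}]\le\Phi_t-\frac hn\|r^{(t)}\|_2^2\le\Big(1-\frac{h\lambda}{2n}\Big)\Phi_t.$$
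The rate follows from $(\lambda/2)\Phi\le\|r\|_2^2\le3n\Phi$.

**Part (b).** We use a quantitative form of Meshulam's boundedness theorem. Its proof has one scale for each number of nearly satisfied constraints, as in constructions for toric differential inclusions (Craciun, 2015).

**Lemma A.2.** Suppose that $Q\succeq\lambda'I$ with $\lambda'>0$, that $Q_{ii}\le3$ for all $i$, and that $h\le1/3$ and $\nu>0$. There is a convex function $\Psi$ on $\mathbb R^n$ with
$$z^\top Qz\le\Psi(z),\qquad\Psi(0)\le\nu^2(1+8/\lambda')^n,$$
that does not increase under any update $z\mapsto z-h((Qz)_i-\xi)e_i$ with $|\xi|\le\nu$.

Before time $T$, Lemma A.1(b) shows that every example satisfies $f_i-y=(H^0z)_i-\xi$ with $|\xi|\le n+2\le2n$. A minibatch step is therefore an average of updates covered by Lemma A.2, with $Q=H^0$, $\lambda'=\lambda/2$ and $\nu=2n$. By convexity, for all $t\le T$,
$$\|z^{(t)}\|_2^2\le(8n^2/\lambda)(1+16/\lambda)^n\le m^{1/4}.$$
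Hence $T=\infty$, and Lemma A.1(a) finishes the proof. ∎

### A.2 Proof of Corollary 3.6

Replacing both labels of $x_1$ by $y_1$ leaves the full gradient unchanged. GD is thus an order on a training set satisfying Assumption 3.2, with $x_1$ taken twice in each minibatch. Theorem 3.5(a) gives confinement and $r^{(t)}\to0$.

Uniform SGD almost surely leaves $\mathcal B(\tau_0)\supseteq\mathcal B(m^{-1/3})$, so the time $T$ of Lemma A.1 is finite. Part (b) of that lemma gives
$$\|r^{(T)}\|_2\ge m^{1/8}/4-\|r^{(0)}\|_2-1.$$
Therefore $\mathcal L(W^{(T)})\ge\|r^{(T)}\|_2^2/(2n+2)\ge m^{1/5}$. ∎

### A.3 Proof of Theorem 3.7

By Theorem 3.5(a), every order stays in $\mathcal B(\tau_0)$. Steps (i) and (ii) of Section 4.2 thus apply with $\zeta=0$.

Let $R=\max_l\|r^{(0)}_{[l]}\|_2$, attained at level $k$. Then $R\ge\sqrt{\mathcal L(W^{(0)})}$, and we may assume $R>0$. Reversing the levels replaces $K$ by $K^\top$ and preserves (4.1), so we may also assume $k\ge N/2$.

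Relax the levels below $k$ with $\theta=\epsilon(4/D)^NR/(6\sqrt D)$. By Lemma 4.3, some $p$ then has $|r_{k,p}|\ge R/(3\sqrt D)$. Put
$$A_k=|r_{k,p}|/2,\qquad A_{l-1}=\beta A_l/4=4A_l/D.$$
These amplitudes satisfy the conditions of Step (ii).

We claim that if the network is at rest below $l$ and $|r_{l,p}|\in[2A_l,6A_l]$, then some $l$-move on $(l,p)$ contains $D^{l-1}$ drives at level $1$.

Begin with a drive, which (4.3) permits. This settles the case $l=1$. If $l>1$, the drive leaves the levels below $l-1$ unchanged. By Lemma 4.1, it brings every $|r_{l-1,q}|$ into $[3A_{l-1},5A_{l-1}]$. Apply the induction hypothesis to $q=1,\dots,D$ in turn. This is allowed because, by Lemma 4.4, the earlier moves change the residual of an untreated input by at most $A_{l-1}/10$. A final relaxation proves the claim.

The resulting $k$-move has
$$\sum_t\|\delta^{(t)}\|_1\ge D^{k-1}A_1=4^{k-1}A_k\ge4^{N/2-1}R/(6\sqrt D).$$
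A step with coefficient $\delta$ changes its own output by at least $|\delta|/2$. Since $\|v\|_2\le\sqrt{3m/2}$, it changes $W$ by at least $|\delta|/\sqrt{6m}$ in spectral norm. Summing proves the theorem. ∎

### A.4 Proof of Theorem 3.9

**Reduction to the kernel model.** We use the standard kernel limit (Jacot et al., 2018; Allen-Zhu et al., 2019, Theorem 5; Arora et al., 2019). Fix the inputs, the depth and $R>0$. As $m\to\infty$, the following hold in probability.

- The initial outputs are bounded, and $\frac2m\langle\nabla f(x_i),\nabla f(x_k)\rangle\to\Theta(\langle x_i,x_k\rangle)$ at initialization.
- Uniformly over perturbations of spectral norm at most $R/\sqrt m$ in each layer, gradients change by $o(\sqrt m)$, and outputs differ from their linearization by $o(1)$.

The function $\Theta$ is built from the two arc-cosine kernels by sums, products and compositions. It has nonnegative Taylor coefficients, a positive linear coefficient, and $\Theta(1)=L$.

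Put $g(t)=\Theta(\mu^2+(1-\mu^2)t)/L=\sum_lg_lt^l$ and $Q_{ik}=g(\langle\bar x_i,\bar x_k\rangle)$. Then $g_0,g_1>0$ and $|g(t)-g_0-g_1t|\le t^2$. Along any fixed finite order of single-example steps, the residuals follow, up to $o(1)$, the recursion
$$r\leftarrow r-Lh\,(r_i-\xi)\,Qe_i.$$
Here $\xi=\pm\zeta$ can be chosen freely if $i=1$, and $\xi=0$ otherwise.

Let $\bar X$ have rows $\bar x_i$. By standard concentration bounds, with probability $1-O(1/n)$ its singular values lie in $[1/3,2]$ and $\max_{i\ne k}\langle\bar x_i,\bar x_k\rangle^2=O(\log n/n)$. In that case $Q\succeq g_1\bar X\bar X^\top\succeq cI$. Write $Q=\Lambda\Lambda^\top$ with $\Lambda$ lower triangular and $0<\Lambda_{kk}\le1$. In the coordinates $\chi=\Lambda^{-1}r$, a step is
$$\chi\leftarrow\chi-Lh\,(\langle\Lambda_i,\chi\rangle-\xi)\,\Lambda_i,$$
where $\Lambda_i$ is row $i$ of $\Lambda$.

**Reachable points.** Define $b_1=\zeta$ and $b_k=\sum_{j<k}|\Lambda_{kj}|b_j/\Lambda_{kk}$. We claim that, from any start, steps on the first $k$ inputs can bring $(\chi_1,\dots,\chi_k)$ arbitrarily close to any point $(\pm b_1,\dots,\pm b_k)$.

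For $k=1$, repeat one of the two examples. For $k>1$ and target $sb_k$, use induction to make $\sum_{j<k}\Lambda_{kj}\chi_j$ arbitrarily close to $-s\Lambda_{kk}b_k$. This does not change $\chi_k$. A step on input $k$ then multiplies $\chi_k-sb_k$ by $1-Lh\Lambda_{kk}^2\in[0,1)$, up to an arbitrarily small error. Repeat these two operations, and finally set the first $k-1$ coordinates. This proves the claim.

Fix an order that takes $0$ to a point of norm at least $b_n/2$. The endpoint is linear in the start and the values $\xi$ jointly. Hence, from any start, either this order or the one with the two labels exchanged ends at norm at least $b_n/2$. The loss there is $\Omega(b_n^2/n)$.

**Growth of $b_k$.** Let $w=\lceil C\sqrt n\rceil$ and $k>w$. Condition on the first $k-1$ inputs, assuming that their matrix $\bar X'$ has singular values in $[1/3,2]$. Let $\Lambda'$ be the leading block of $\Lambda$ of order $k-1$. Then
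$$(\Lambda_{kj})_{j<k}=g_0\Lambda'^{-1}\mathbf 1+M\bar x_k+e,\qquad M=g_1\Lambda'^{-1}\bar X',$$
where $\|e\|_2=O(\log n/\sqrt n)$ on the event above. We have $\|M\|_2=O(1)$. Every row of $M$ has norm $\Omega(1)$, because the diagonal entries of $\Lambda'^{-1}$ are at least $1$.

Consider the sum of the absolute values of the last $w$ entries of $g_0\Lambda'^{-1}\mathbf 1+M\bar x_k$. By the symmetry of $\bar x_k$, its mean is $\Omega(w/\sqrt n)$, which is at least $4$ for large $C$. The sum is $O(\sqrt w)$-Lipschitz in $\bar x_k$. By concentration on the sphere, it is at least $3$ except with probability $e^{-\Omega(\sqrt n)}$. Including $e$ changes it by $o(1)$.

A union bound now gives $b_k\ge2\min_{k-w\le j<k}b_j$ for all $k>w$. Also $b_k\ge Q_{k1}\zeta\ge g_0\zeta/2$ for every $k$. Thus $b_n\ge\zeta\,2^{\Omega(\sqrt n)}$. ∎

## Appendix B. Proof of lemmas in Section 4 and Appendix A

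### B.1 Proof of Lemma 4.1

By (2.1),
$$\Delta r_k=\delta\,\langle x_i,x_k\rangle\sum_ja_j^2\,\sigma'(\langle u_j,x_i\rangle)\,\vartheta_j,$$
where $\vartheta_j\in[0,1]$ is a divided difference of $\sigma$. It equals the activation of neuron $j$ on $x_k$ if that activation is the same at both ends of the step. With the initial activations substituted, the sum is within $\epsilon/2$ of its mean $1-\arccos(\langle x_i,x_k\rangle)/\pi$, by Bernstein's inequality.

For $W\in\mathcal B(\tau_0)$ and an input $x$, we have $\sum_j\langle u_j-u_j^{(0)},x\rangle^2\le m\tau_0^2/2$. By Hoeffding's inequality, at most $m\tau_0^{2/3}$ neurons have $|\langle u_j^{(0)},x\rangle|\le\tau_0^{2/3}$. Therefore at most $2m\tau_0^{2/3}$ activations on $x$ differ from their initial values.

The substitution thus affects at most $6m\tau_0^{2/3}$ terms. For any $M>0$, their total weight $\sum a_j^2$ is at most
$$12M\tau_0^{2/3}+\frac2m\sum_jv_j^2\,\mathbf 1\{v_j^2>M\}.$$
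Choose $M$ large and then $\tau_0$ small. Bernstein's inequality bounds this quantity by $\epsilon/2$, which proves the step estimate.

Finally, Gaussian tail bounds give $\|v\|_2^2\le3m/2$ and $\|f^{(0)}\|_\infty\le\sqrt m$. Hence $\|r\|_\infty\le\sqrt m+\|v\|_2\tau_0+1\le4\sqrt m$ on the ball. The total failure probability is $O(n^2)e^{-\Omega(m)}$, which is at most $e^{-cm}$ for $m\ge C\log n$. ∎

### B.2 Proof of Lemma 4.2

Take three distinct inputs and label them $x_1,x_2,x_3$. Put $d_{ik}=\|x_i-x_k\|_2^2/2$ and $p_k=e_d/\mu-x_k$. Then $\langle p_k,x_i\rangle=d_{ik}$ and $\|p_k\|_2\le1/\mu$. The vector
$$p=d_{13}p_2+d_{12}p_3-d_{23}p_1$$
is orthogonal to $x_2$ and $x_3$, and $\langle p,x_1\rangle=2d_{12}d_{13}$. Since $d_{23}\le2(d_{12}+d_{13})$, we have $\|p\|_2\le3(d_{12}+d_{13})/\mu$.

It follows that each of the three inputs is at distance at least $\mu\phi^2/6$ from the span of the other two. The least singular value is therefore at least $\mu\phi^2/(6\sqrt3)\ge\gamma$. For two inputs, use $p=p_2$.

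For the second assertion, put $b=\sqrt n\,|a_j|\,\omega(I)$. A single step within $I$ moves $u_j$ by at most $b$. Let $S$ be the set of inputs whose activation is nonconstant on $I$. The other activations are fixed, so by (2.1) the component of $u_j$ orthogonal to $\operatorname{span}S$ varies by at most $b$. This proves the case $s=0$.

Now let $|S|=s\ge1$ and $t\in I$. Take a minimal subinterval $I'\ni t$ on which all activations in $S$ are nonconstant. Deleting an endpoint other than $t$ leaves at most $s-1$ nonconstant activations. By induction, $u_j$ has diameter at most $2(7/\gamma)^{s-1}b$ on $I'$.

For each $x\in S$, the value $\langle u_j,x\rangle$ is both positive and nonpositive somewhere on $I'$. Hence $|\langle u_j^{(t)},x\rangle|\le2(7/\gamma)^{s-1}b$. The projection of $u_j^{(t)}$ onto $\operatorname{span}S$ therefore has norm at most $(2\sqrt2/\gamma)(7/\gamma)^{s-1}b$.

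This holds for every $t\in I$. Adding the diameters of the two components and using $4\sqrt2+1<7$ completes the induction. ∎

### B.3 Proof of Lemma 4.3

A *sweep* treats levels $1,\dots,l-1$ in order. Within a level, it steps on each input until $|r_i|\le\theta$. For the repeated input it uses the label $y_1-\operatorname{sign}(r_1)\zeta$.

Each coefficient has sign opposite to $r_i$ and satisfies
$$h|r_i|\le|\delta|\le h(|r_i|+\zeta)\le|r_i|/2.$$
Thus $r_i$ keeps its sign and shrinks by a factor of at most $1-h/2$ per step. The total coefficient is at most twice the starting value of $|r_i|$. Inputs in the same level do not affect one another.

Treating level $j$ therefore changes each adjacent block, in Euclidean norm, by at most
$$2(\kappa+\epsilon D)\|r_{[j]}\|_2\le\tfrac14\|r_{[j]}\|_2,$$
where $r_{[j]}$ is taken just before the treatment.

Suppose all blocks below $l$ have norm at most $R$ when the sweep begins. By induction on $j$, each has norm at most $4R/3$ when it is reached. At the end of the sweep, each has norm at most $\sqrt D\,\theta+R/3$, which is at most $R/2$ if $R\ge6\sqrt D\,\theta$. The sweep has $V_j\le8\sqrt D\,R/3$ and changes $r_{[l]}$ by at most $R/3$.

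Repeat sweeps until the network is at rest below $l$. Summing the geometric series gives the stated bounds on $V_j$ and $r_{[l]}$. There are $O(\log(2+R/\theta))$ sweeps, and each input takes $O(\log(2+R/\theta)/h)$ steps per sweep. ∎

### B.4 Proof of Lemma 4.4

The second inequality follows from (4.2) at level $l+1$, because $\epsilon V_l\le1.1\,\epsilon DA_l\le\beta A_l/10$.

We prove the first by induction on $l$. For $l=1$, it follows from (4.2). For $l\ge2$, consider a single $l$-move.

Just before its final relaxation, the network is at rest below $l-1$. By the induction hypothesis and Lemma 4.1,
$$\|r_{[l-1]}\|_\infty\le6\sqrt D\,\theta+1.2A_{l-1}+1.1A_l=O(A_l).$$
By Lemma 4.3, the final relaxation contributes $O(A_l)$ to each $V_j$. The same bound holds for the final relaxation of every move nested inside this one.

Steps at levels $l-2,l-1,l$ occur only in the drives and final relaxations of moves of these three levels. There are at most $1+D+D^2$ such moves. Consequently
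$$V_{l-2}+V_{l-1}+V_l=O(A_l),$$
with a constant independent of $l$ and $\epsilon$.

The move starts and ends at rest below $l$, so $\Delta r_{[l-1]}=O(\theta)=O(\epsilon A_l)$. Equation (4.2) at levels $l-1$ and $l$ now reads
$$\Delta z_{[l-1]}+K\Delta z_{[l-2]}+K^\top\Delta z_{[l]}=O(\epsilon A_l),$$
$$\Delta r_{[l]}=\Delta z_{[l]}+K\Delta z_{[l-1]}+O(\epsilon A_l).$$
Multiply the first equation by $K$, use $K^2=0$, and substitute into the second. This gives
$$\Delta r_{[l]}=(I-KK^\top)\Delta z_{[l]}+O(\epsilon A_l).$$

Sum this over at most $D$ moves on distinct inputs. Their total displacement has $\|\Delta z_{[l]}\|_\infty\le1.1A_l$, so (4.1) yields
$$\|\Delta r_{[l]}-\Delta z_{[l]}\|_\infty\le\big(1.1\kappa^2+O(\epsilon)\big)A_l\le A_l/10.\qquad∎$$

### B.5 Proof of Lemma A.1

Chebyshev's inequality and Gaussian tail bounds give the three stated properties of the initialization, together with $\|a\|_\infty\le m^{-0.499}$.

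Let $\rho=m^{-0.35}$, and call neuron $j$ *close to* $x_i$ if $|\langle u_j^{(0)},x_i\rangle|\le\rho$. Let $F$ be the set of neurons close to some input. By Markov's inequality, $|F|\le n^2m\rho$ with probability at least $1-1/n$.

By Lemma 4.2, any three initial preactivations of one neuron have joint density at most $(2\pi)^{-3/2}\gamma^{-3}$. Hence the probability that some neuron is close to three inputs is at most $mn^3(\rho/\gamma)^3\le1/n$. We exclude all these failure events.

We first prove (a)–(c) on any interval $[0,T']$ with $\omega([0,T'])\le m^{1/7}$. Put $\Gamma=50\sqrt n/\gamma^2$.

Suppose that at some first time in this interval, a neuron has changed its activation on at least three inputs. Apply Lemma 4.2 up to the preceding time and add one step. The neuron has stayed within $\Gamma\|a\|_\infty m^{1/7}\le\rho$ of its initial position. It is therefore close to three inputs, a contradiction.

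So Lemma 4.2 applies to every neuron on every subinterval. In particular, $\|u_j^{(t)}-u_j^{(0)}\|_2\le\rho$. This gives $\|W^{(t)}-W^{(0)}\|_F\le\sqrt2\rho\le m^{-1/3}$, which is (a).

Neurons outside $F$ never change an activation, so they contribute nothing to the error in (b). A neuron in $F$ contributes at most $2\Gamma a_j^2\,\omega([t,t'])$ to each entry. Part (b) follows from
$$2\sqrt n\,\Gamma\,|F|\,\|a\|_\infty^2\le m^{-1/4}.$$

For (c), define $\bar u_j=u_j^{(0)}+a_j\sum_iz_i^{(t)}\sigma'(\langle u_j^{(0)},x_i\rangle)x_i$. Expanding the square gives
$$\tfrac12\|\bar U\|_F^2=\tfrac12\|U^{(0)}\|_F^2+\langle f^{(0)},z^{(t)}\rangle+\tfrac12z^{(t)\top}H^0z^{(t)}.$$
For $j\notin F$ we have $u_j^{(t)}=\bar u_j$. For $j\in F$, the difference $u_j^{(t)}-\bar u_j$ lies in the span of the at most two inputs close to $j$. Both vectors are within $\rho$ of $u_j^{(0)}$, so their inner products with these inputs are at most $2\rho$ in absolute value. Their projections onto this span thus have squared norms at most $8\rho^2/\gamma^2$. The error in (c) is at most $4|F|\rho^2/\gamma^2\le1$.

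It remains to check that $\omega([0,t])\le m^{1/7}$ for every finite $t\le T$. If this holds at some $t<T$, then (b) gives $\|f^{(t)}\|_\infty=O(nm^{1/8})$. Hence $\|\delta^{(t)}\|_2=O(nm^{1/8})$, and
$$\omega([0,t+1])\le2m^{1/8}+O(nm^{1/8})\le m^{1/7}.$$
Induction on $t$ completes the proof. ∎

### B.6 Proof of Lemma A.2

Put $M=1+8/\lambda'$ and $b_s=\nu^2(M^s-1)$. For $S\subseteq[n]$, define
$$F_S(z)=\min_{\operatorname{supp}(p)\subseteq S}(z+p)^\top Q(z+p),\qquad\Psi(z)=\max_{S\subseteq[n]}\big(F_S(z)+b_{|S|}\big).$$
Each $F_S$ is a convex quadratic, so $\Psi$ is convex. Also $\Psi(z)\ge F_\emptyset(z)=z^\top Qz$ and $\Psi(0)=b_n$.

Let $z^+=z+\delta e_i$ with $\delta=-h((Qz)_i-\xi)$. Let $S$ attain the maximum at $z^+$, and put $s=|S|$. It suffices to show that $F_S(z^+)\le F_S(z)$. If $i\in S$, the two values are equal, so assume $i\notin S$.

Let $p$ be the minimizer defining $F_S(z^+)$, and put $g=Q(z^++p)$. Then $g$ vanishes on $S$, and $\nabla F_S(z^+)=2g$.

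Comparing $S$ with $\emptyset$ gives $p^\top Qp=F_\emptyset(z^+)-F_S(z^+)\le b_s$. Hence
$$|(Qz^+)_i-\xi-g_i|\le\sqrt{3b_s}+\nu\le(\sqrt3+1)\,\nu M^{s/2}.$$
Comparing $S$ with $S\cup\{i\}$ gives
$$b_{s+1}-b_s\le F_S(z^+)-F_{S\cup\{i\}}(z^+)\le g_i^2/\lambda'.$$
Thus $|g_i|\ge\sqrt8\,\nu M^{s/2}$.

Since $\sqrt8>\sqrt3+1$, the number
$$(Qz^+)_i-\xi=(1-hQ_{ii})\big((Qz)_i-\xi\big)$$
is nonzero and has the sign of $g_i$. Because $1-hQ_{ii}\ge0$, this implies $\delta g_i\le0$. Convexity now gives $F_S(z)\ge F_S(z^+)-2\delta g_i\ge F_S(z^+)$. ∎
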